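# The Optimal Boosting Exponent for Deterministic Top-Down Growth of Two-Class Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting theorems for decision trees derive an error rate from an assumption about the available tests. We determine the best rate that a given class of tests can guarantee. Fix a two-class target on a finite domain and a finite class of multi-way tests. We consider deterministic top-down learners that see only contingency tables, and measure their training error in the worst case over weighted samples and additional tests. Our main theorem gives a formula for the optimal exponent with which this error decays in the number of leaves. Every smaller exponent is attained by a greedy rule. The rule gives a leaf with class weights $u$ and $v$ the potential $u^\alpha v^\beta$, for suitable $\alpha+\beta<1$, and maximizes the drop in potential per new leaf. A bound without asymptotics also holds: if any such learner guarantees error $\epsilon<1/16$ with $s$ leaves, then the rule, tuned from $s$ and $\epsilon$ alone, guarantees error $8\epsilon$ with $8s^3$ leaves. The Gini, entropy and square-root rules can need exponentially more.

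## 1 Introduction

A top-down tree learner must repeatedly compare tests that differ both in their number of outcomes and in how well they separate the classes. CART [4] and C4.5 [14] make this comparison from the contingency table of each test. We ask what the best possible use of these tables is.

Kearns and Mansour [10] showed that greedy reduction of an index function is a boosting algorithm, and obtained their best rate with the square-root index. Mansour and McAllester [12] treated multi-way growth as a game played on a budget of $s$ leaves. They showed that error $s^{-\gamma}$ is retained if a $k$-way test is required to reduce the index by a fraction of roughly $\gamma\ln k$. Hatano [8] simplified their procedure, Takimoto and Maruoka [15] gave an information-based treatment, and Blanc et al. [2] allowed noise. Each of these results proves that some hypothesis suffices for some rule. The known lower bounds, such as those of [2, 3, 10], concern specially constructed problems. This leaves open what the best guarantee is for a given target and class, and which rule achieves it.

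A guarantee derived from the weak learning hypothesis has two properties. It holds for every sample, and it survives the addition of further tests, however misleading. We take these properties as the definition of a boosting guarantee. Each target and class of tests then defines its own tree-growing game. We compute the error exponent of this game for every finite two-class problem, over all deterministic learners that work from contingency tables.

The optimal trade-off has a simple form. A test should be charged *linearly* for the leaves it adds, but progress should be measured by $\sum u^\alpha v^\beta$ with $\alpha+\beta<1$. No index function has this form, because the contribution of a leaf to an index is homogeneous of degree one in its class weights. The logarithmic trade-off of [12], for the square-root index, corresponds to tests whose branches all have equal potential.

We also prove a polynomial comparison that is uniform over problems, a version for a fixed and possibly noisy distribution, and exponential separations from the standard rules. All comparisons are between worst-case guarantees of learners. We do not compare with the smallest tree, and our lower bounds may use very many additional tests.

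Several ingredients are borrowed. For $\alpha+\beta=1$ our basic quantity is Chernoff's coefficient [5]. Counting leaves by power sums and flows is standard for branching algorithms [11], and a related discounting by leaf probability appears in [1]. Independent noisy copies of the label were used for lower bounds in [6, 10]. Our adversary uses exponential weights [7]. The aim of finding a weak learning condition that is necessary as well as sufficient follows Mukherjee and Schapire [13], who pursued it for multiclass voting.

## 2 Preliminaries

A *problem* consists of a finite set $\mathcal X$, a target $f:\mathcal X\to\{0,1\}$ taking both values, and a finite nonempty class $\mathcal H$ of tests $h:\mathcal X\to R_h$ with finite ranges.

An *instance* of the problem consists of a finite set $\Omega$ of examples with positive weights summing to one, a map $x:\Omega\to\mathcal X$, and a finite list of tests on $\Omega$. The label of $\omega$ is $f(x(\omega))$. The list must contain $h\circ x$ for every $h\in\mathcal H$, but its order and its other members are arbitrary. The *marginal* of the instance is the distribution of $x$.

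For a node $\ell$ of a tree, let $u_\ell$ and $v_\ell$ be the weights of the positive and negative examples reaching it. The *table* of a test $g$ at $\ell$ gives these two weights, $(u_i,v_i)$, for each outcome $i$. Let $k(\ell,g)$ be the number of outcomes of positive weight. A split requires $k(\ell,g)\ge2$ and creates one child for each such outcome. A tree $T$ has $|T|$ leaves and error
$$\mathrm{err}(T)=\sum_{\text{leaves }\ell}\min(u_\ell,v_\ell).$$

A *top-down learner with budget $s$* is a deterministic procedure that starts from the root and repeatedly splits a leaf. It sees the tables of all listed tests at all nodes created so far, and nothing else about the instance. It may grow as large a tree as it likes, and then returns a pruning with at most $s$ leaves. It may be designed for the particular problem and may use unlimited computation. We define
$$E(s)=\inf_{\text{learners with budget }s}\ \ \sup_{\text{instances}}\ \mathrm{err}(T).$$

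A *pair* $P=(P^+,P^-)$ consists of distributions on $f^{-1}(1)$ and $f^{-1}(0)$. Its support is the union of their supports. Given $P$ and $h\in\mathcal H$ we write $a_i=P^+(h=i)$ and $b_i=P^-(h=i)$, and let $k(P,h)$ be the number of values of $h$ on the support. A node $\ell$ containing both labels determines a pair $P_\ell$, the two class-conditional distributions of $x$ at $\ell$.

## 3 The Power Growth Hypothesis and Boosting

Call $(\alpha,\beta)$ *admissible* if $\alpha,\beta>0$ and $\theta=\alpha+\beta<1$. Put $\gamma_\theta=1/\theta-1$ and
$$Z_{\alpha,\beta}(P,h)=\sum_i a_i^\alpha b_i^\beta .$$
We omit the subscripts when they are clear.

**Definition 1** *A problem satisfies the $(\alpha,\beta)$-growth hypothesis if for every pair $P$ some $h\in\mathcal H$ has $Z_{\alpha,\beta}(P,h)<1$.*

Let $\kappa(P)$ be the least $\kappa\ge0$ such that $1-Z(P,h)\le\kappa\,(k(P,h)-1)$ for all $h\in\mathcal H$. It exists because $Z(P,h)=1$ when $k(P,h)=1$. The function $\min_h Z(P,h)$ is continuous on the compact set of pairs. Hence the growth hypothesis implies $\inf_P\kappa(P)>0$.

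Give a node the *potential* $\phi(\ell)=u_\ell^\alpha v_\ell^\beta$. If $\phi(\ell)>0$, give each test $g$ with $k(\ell,g)\ge2$ the *score*
$$\sigma(\ell,g)=\frac{1-\sum_i (u_i/u_\ell)^\alpha(v_i/v_\ell)^\beta}{k(\ell,g)-1}.$$
The *power procedure* with budget $s$ is the following top-down learner. Ties are broken in any fixed way.

$T\leftarrow$ the root
**WHILE** some leaf has positive potential **DO**
$\qquad\ell\leftarrow\operatorname{argmax}_\ell\ \phi(\ell)$
$\qquad$**IF** no test has positive score at $\ell$ **THEN STOP**
$\qquad g\leftarrow\operatorname{argmax}_g\ \sigma(\ell,g)$
$\qquad$**IF** $|T|+k(\ell,g)-1>s$ **THEN STOP**
$\qquad$split $\ell$ by $g$
**END-WHILE**

**Theorem 3.1** *Suppose that $\kappa(P)\ge\kappa$ for every pair $P$, and that $\kappa s>1$. On every instance the power procedure returns a tree with*
$$\mathrm{err}(T)\le\phi(\mathrm{root})^{1/\theta}\,(\kappa s-1)^{-\gamma_\theta}.$$
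*The first factor is at most $1$, and at most $1/2$ when $\alpha=\beta$.*

**Proof:** Let $\Phi$ be the sum of the leaf potentials of the final tree and $\tau$ their maximum. Since $\min(u,v)\le(u^\alpha v^\beta)^{1/\theta}$,
$$\mathrm{err}(T)\le\sum_{\ell}\phi(\ell)^{1+\gamma_\theta}\le\tau^{\gamma_\theta}\Phi. \tag{1}$$
We may assume $\tau>0$. At every leaf of positive potential some member of $\mathcal H$ has score at least $\kappa$, so the procedure stopped because of the budget. The test it declined has $\kappa(k-1)\le1$. Hence $|T|-1\ge s-(k-1)\ge s-1/\kappa$.

Potentials do not increase along a path, and the leaf of largest potential is always chosen. Every node that was split therefore had potential at least $\tau$. Thus a $k$-way split lowered the total potential by at least $\kappa\tau(k-1)$. Summing gives
$$\phi(\mathrm{root})-\Phi\ \ge\ \kappa\tau(|T|-1)\ \ge\ \tau(\kappa s-1).$$
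Substitute $\Phi\le\phi(\mathrm{root})$ and $\tau\le\phi(\mathrm{root})/(\kappa s-1)$ in (1). $\square$

To compare with [12], suppose that a $k$-way test multiplies the square-root index by at most $k^{-\gamma}$. This says $\sum_i\sqrt{a_ib_i}\le k^{-\gamma}$. Hölder's inequality gives $Z_{\theta/2,\theta/2}\le k^{1-\theta-\gamma\theta}$, which is below one whenever $\gamma_\theta<\gamma$. The Hölder step is tight only when all branches have the same potential.

## 4 Statement of the Main Theorems

Let $\theta^*$ be the infimum of $\alpha+\beta$ over the admissible $(\alpha,\beta)$ for which the growth hypothesis holds, with $\theta^*=1$ if there are none. Put $\gamma^*=1/\theta^*-1\in[0,\infty]$. The main theorem says that no top-down learner improves on the exponents of Theorem 3.1.

**Theorem 4.1** *For every problem the following hold.*

*(a) If $0<\gamma<\gamma^*$, then for some admissible $(\alpha,\beta)$ the power procedure has error $O(s^{-\gamma})$, uniformly over instances.*

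*(b) If $\gamma>\gamma^*$, there is $c>0$ such that, for every $s$, every top-down learner with budget $s$ has error at least $c\,s^{-\gamma}$ on some instance.*

*Consequently $\ln(1/E(s))/\ln s\to\gamma^*$ as $s\to\infty$.*

The constants depend on the problem and on $\gamma$. The parameters in (a) need not be known in advance. The growth hypothesis is preserved when $\alpha$ or $\beta$ increases, so it suffices to try a fine enough grid and keep the tree of least error.

As an example, let $f$ be the majority of an odd number $n\ge3$ of bits, with the bits as tests. For any pair some bit has $a_1-b_1\ge1/n$, and hence $Z_{\theta/2,\theta/2}\le2^{1-\theta}(1-n^{-2})^{\theta/2}$. For the uniform distributions on the two middle layers, the arithmetic-geometric mean inequality shows that $Z_{\alpha,\beta}$ is at least this quantity whenever $\alpha+\beta=\theta$. Therefore $\gamma^*=\frac12\log_2\frac{n^2}{n^2-1}$.

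The formula does need both parameters. Let $\mathcal X=\{0,1,2\}\times\{0,1\}$, where a point is positive if its first coordinate is nonzero. For $j=1,2$ let $h_j$ return a special symbol when the first coordinate is $j$, and the second coordinate otherwise. By Hölder's inequality one of these tests has $Z\le2^{1-\theta-\alpha}$, with equality for the uniform pair. So the hypothesis holds exactly when $2\alpha+\beta>1$. Here $\gamma^*=1$, while $\alpha=\beta$ certifies only exponents below $1/2$.

The next theorem has no constants that depend on the problem, and it allows a second kind of competitor. A *probing learner* is a randomized procedure, defined on any weighted labeled sample with a list of tests. It adaptively names conjunctions of test outcomes and receives the tables of all listed tests on them. It then outputs any tree with at most $s$ leaves. The number of distinct tests in its conjunctions and its output must be $o(N)$ as the length $N$ of the list grows, with the problem and $s$ fixed.

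**Theorem 4.2** *Let $s\ge2$ and $0<\epsilon<1/16$. Suppose that some top-down or probing learner with budget $s$ has expected error at most $\epsilon$ on every instance of a problem. Take $\alpha=\beta=\theta/2$, where $(2s)^{\gamma_\theta}=1/(4\sqrt\epsilon)$. Then for every integer $t\ge1$ the power procedure with budget $(2s)^{t+1}$ has error at most $\frac12(4\sqrt\epsilon)^t$ on every instance. In particular, $8s^3$ leaves give error at most $8\epsilon$.*

We can also fix the marginal and allow the competitor to depend on it. This covers label noise, since $\mathcal X$ may contain points of opposite labels that $\mathcal H$ cannot distinguish. The *$(\kappa,\tau)$-stopped* power procedure has no budget. It splits a leaf by its best test exactly when the potential exceeds $\tau$ and the best score is at least $\kappa$.

**Theorem 4.3** *Let $s\ge2$ and $0<\eta\le1$. Suppose that some top-down learner with budget $s$ has error at most $\epsilon$ on every instance with marginal $D$. Take $\alpha=\beta=\theta/2$ and*
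$$\gamma_\theta=\frac{\eta^2}{8\ln 2s},\qquad \kappa=\frac{\eta^2}{8s},\qquad \tau=(\eta/2)^{1/\gamma_\theta}.$$
*On every instance with marginal $D$, the $(\kappa,\tau)$-stopped procedure has error at most $\epsilon+\eta$ and at most $1+1/(\kappa\tau)=s^{O(\eta^{-2}\ln(2/\eta))}$ leaves.*

Finally, the usual rules have no guarantee like Theorem 4.2. Write $q_\ell=u_\ell/(u_\ell+v_\ell)$. For an index function $I$, the *gain* $\Delta$ of a test at $\ell$ is $I(q_\ell)$ minus the weighted average of $I$ over the children. The *gain ratio* is the entropy gain divided by the entropy of the outcome.

The *one-hot problem* has $\mathcal X=\{0,1\}\times\{1,\dots,n\}$. Its target is the first coordinate, and its tests are the indicators of single points.

**Theorem 4.4** *On the one-hot problem, for $0<\epsilon<1$, a suitably tuned power procedure guarantees error below $\epsilon$ with $\lceil8n(1+\ln(1/\epsilon))\rceil$ leaves. For sufficiently large $n$ the following hold under any order of expansion and any pruning.*

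*(a) There is an instance with only binary tests on which maximizing the Gini, entropy or square-root gain needs $2^{\Omega(n)}$ leaves to reach error below $1/8$.*

*(b) Fix a concave $I$ with $I(0)=I(1)=0<I(1/2)$ and a positive function $c$. For every $s$ there is an instance on which maximizing $\Delta/c(k)$ gives error at least $\frac12s^{-O(1/n)}$ with at most $s$ leaves. For the gain ratio the corresponding bound is $\frac12s^{-O(1/\log n)}$.*

## 5 Proof of Theorem 4.1

Part (a) follows from Theorem 3.1. The difficulty in (b) is that a failure of the growth hypothesis supplies a different hard pair for each $(\alpha,\beta)$. A learner facing one fixed pair could exploit other parameters. Our adversary therefore changes the pair as the tree grows. We first show that such play can be realized by a single instance.

Let $D_\ell$ be the unnormalized distribution of $x$ over the examples reaching $\ell$. Say that $\ell$ *carries* $(U,V,Q)$, where $Q$ is a pair and $U,V\ge0$, if $D_\ell\ge UQ^++VQ^-$ pointwise. This implies $u_\ell\ge U$ and $v_\ell\ge V$.

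**Lemma 5.1** *Fix a top-down learner with budget $s$ and a distribution $D$ on $\mathcal X$. Fix also a strategy which, given the play so far, names a triple carried by the node about to be split. Then there is an instance with marginal $D$ on which the returned tree has the following property. Each internal node, with named triple $(U,V,Q)$, is associated with some $h\in\mathcal H$ such that its child $i$ carries $(Ua_i,Vb_i,Q)$. Here $a_i,b_i$ are computed from $Q$ and $h$, and child $i$ exists whenever $Ua_i+Vb_i>0$.*

**Proof:** Let $K\ge2$ bound the sizes of the ranges $R_h$. Begin with the support of $D$ as the set of examples, and list $K^s$ copies of each $h\in\mathcal H$. We simulate the learner and modify the instance as it runs. A copy will be altered only inside a node that is being split by that copy.

Suppose the learner splits a leaf $\ell$ of depth less than $s$ by a copy $g$ of $h$. Since $g$ is not constant on $\ell$, it was not used on the path to $\ell$. So it still equals $h\circ x$ on $\ell$. Write $D_\ell=UQ^++VQ^-+\nu$ with $\nu\ge0$, and define
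$$D_i=Ua_iQ^++Vb_iQ^-+\nu\cdot\mathbf 1[h=i].$$
These measures sum to $D_\ell$. Moreover, $D_i$ gives each label the same weight as $D_\ell\cdot\mathbf 1[h=i]$ does.

Replace each example $\omega$ at $\ell$ by examples $(\omega,i)$, where $(\omega,i)$ receives the fraction $D_i(x(\omega))/D_\ell(x(\omega))$ of its weight, and discard those of weight zero. Set $g(\omega,i)=i$. The map $x$ and all other tests keep their values from $\omega$.

This changes no table and no measure $D_m$ at any existing node $m$. The learner therefore makes the same decisions up to and including this split on the modified instance. Child $i$ now has measure $D_i$, so it carries the required triple.

At depth $s$ or more we change nothing. There are fewer than $K^s$ nodes of depth less than $s$. Hence the modifications eventually cease, the simulation ends, and some copy of each $h$ is never altered. The final sample and list thus form an instance. All internal nodes of a pruning with at most $s$ leaves have depth less than $s$. $\square$

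Now fix $\gamma>\gamma^*$. Choose $\theta,\theta'$ and an integer $n>3$ with
$$\frac1{1+\gamma}\le\theta\Big(1-\frac3n\Big),\qquad\theta<\theta'<\theta^*.$$
For $j=1,\dots,n$ put $p_j=(2j-1)/(2n)$ and $Z_j=Z_{\theta p_j,\,\theta(1-p_j)}$. The next lemma provides hard pairs between which the adversary can switch at bounded cost.

**Lemma 5.2** *There are pairs $Q_1,\dots,Q_n$ and $\lambda\in(0,1)$ such that $Z_j(Q_j,h)\ge1$ for all $j$ and all $h\in\mathcal H$, and $Q_j^\pm\ge\lambda Q_m^\pm$ for all $j,m$.*

**Proof:** Since $\theta'<\theta^*$, there are pairs $P_j$ with $Z_{\theta'p_j,\,\theta'(1-p_j)}(P_j,h)\ge1$ for all $h$. Let $\bar P$ be their average and set $Q_j=(1-\delta)P_j+\delta\bar P$. Then $Q_j\ge\delta\bar P\ge(\delta/n)Q_m$, so we may take $\lambda=\delta/n$. As there are finitely many $j$ and $h$, it remains to show for each of them that $Z_j(Q_j,h)\ge1$ for all small $\delta>0$.

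Suppose $h$ is not constant on the support of $P_j$. Every term of its sum is then below one, so at least two terms are positive. Lowering $\theta'$ to $\theta$ strictly increases them. Hence $Z_j(P_j,h)>1$, and the claim follows by continuity.

If $h$ is constant on the support of $\bar P$, then $Z_j(Q_j,h)=1$.

In the remaining case $h$ has a constant value $i$ on the support of $P_j$ but not on that of $\bar P$. Some $P_m$ then either makes $h$ nonconstant, and so has two positive terms, or gives $h$ a different constant value. Either way, some outcome $i'\ne i$ has positive probability under both $\bar P^+$ and $\bar P^-$. The outcomes $i$ and $i'$ give
$$Z_j(Q_j,h)\ge(1-\delta)^\theta+c\,\delta^\theta\ge1-\delta+c\,\delta^\theta,$$
with $c>0$ independent of $\delta$. This exceeds one for small $\delta$ because $\theta<1$. $\square$

Choose $M$ so that $\lambda$, and every nonzero $a_i$ or $b_i$ arising from some $Q_j$ and $h$, is at least $e^{-M}$. Set
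$$L=2n(M+1),\qquad\psi(y,z)=L^2\ln\big(e^{y/L^2}+e^{z/L^2}\big)\ \ge\ \max(y,z).$$

We now describe the adversary's strategy for Lemma 5.1. The marginal is $(Q_1^++Q_1^-)/2$. Certain nodes are *live*. A live node inherits a triple $(U,V,Q_j)$ that it carries, and has a *flow* $\pi>0$. Its *coordinates* are $y=\ln(1/U)$ and $z=\ln(1/V)$, taken from the inherited triple. The root is live, with triple $(\frac12,\frac12,Q_1)$ and flow one.

An *epoch* opens at the root. A new one opens at any live node where $y+z$ has grown by at least $L$ since the last opening on its path.

- At a node where an epoch opens, compute $p=e^{y/L^2}/(e^{y/L^2}+e^{z/L^2})$. Choose $j$ with $|p-p_j|\le1/(2n)$ and name $(\lambda U,\lambda V,Q_j)$. The node carries this triple by Lemma 5.2.
- At any other live node, name the inherited triple. At a node that is not live, name $(0,0,Q_1)$.
- Suppose a live node with flow $\pi$ and named triple $(U,V,Q_j)$ is split, with associated test $h$. Its live children are those with $a_ib_i>0$. Child $i$ inherits $(Ua_i,Vb_i,Q_j)$ and has flow
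$$\pi\cdot\frac{a_i^{\theta p_j}\,b_i^{\theta(1-p_j)}}{Z_j(Q_j,h)}.$$

Flow is conserved at each split, so the flows of the live leaves of the returned tree sum to one.

**Lemma 5.3** *There is a constant $C$, independent of the learner and of $s$, such that every live node has $\pi_\ell\le C\min(u_\ell,v_\ell)^{1/(1+\gamma)}$.*

**Proof:** Let $(y,z)$ be the coordinates of $\ell$. Cut the path from the root to $\ell$ at the nodes where epochs open. This gives $R$ segments, and $y+z$ grows by at least $L$ on each of them except possibly the last. Thus $R\le1+2\max(y,z)/L$.

Consider one segment, opened with $p$ and $j$, and let $\xi,\zeta\ge0$ be the increments of the two coordinates along it. The factor $\lambda$ adds at most $2M\le L$ to their sum, as does each split. Before its last split the segment has accumulated at most $L$. Hence $\xi+\zeta\le2L$.

Since $Z_j\ge1$, each split multiplies the flow by at most $a_i^{\theta p_j}b_i^{\theta(1-p_j)}$. So along the segment $\theta^{-1}\ln(1/\pi)$ increases by at least
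$$p_j\xi+(1-p_j)\zeta-\ln(1/\lambda)\ \ge\ p\xi+(1-p)\zeta-L/n-M .$$

Hoeffding's lemma [9] states that $\ln\mathbf Ee^W\le\mathbf EW+w^2/8$ when $W$ takes values in an interval of length $w$. It shows that the increase of $\psi$ along the segment is
$$L^2\ln\big(pe^{\xi/L^2}+(1-p)e^{\zeta/L^2}\big)\ \le\ p\xi+(1-p)\zeta+\frac{(\xi-\zeta)^2}{8L^2}\ \le\ p\xi+(1-p)\zeta+1 .$$

The first increase therefore falls short of the second by at most $L/n+M+1=3L/(2n)$. Summing over segments,
$$\frac1\theta\ln\frac1{\pi_\ell}\ \ge\ \psi(y,z)-\psi(\ln2,\ln2)-\frac{3LR}{2n}\ \ge\ \Big(1-\frac3n\Big)\max(y,z)-C',$$
where $C'$ depends only on $L$ and $n$. Finally, $e^{-\max(y,z)}\le\min(u_\ell,v_\ell)\le1$ and $\theta(1-3/n)\ge1/(1+\gamma)$. $\square$

To finish, sum Lemma 5.3 over the live leaves of the returned tree and use concavity:
$$1\le C\sum_{\text{leaves }\ell}\min(u_\ell,v_\ell)^{1/(1+\gamma)}\le C\,s^{\gamma/(1+\gamma)}\,\mathrm{err}(T)^{1/(1+\gamma)}.$$
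Hence $\mathrm{err}(T)\ge C^{-(1+\gamma)}s^{-\gamma}$. This proves Theorem 4.1. $\square$

## 6 Proofs of Theorems 4.2 and 4.3

In this section $\alpha=\beta=\theta/2$, and the adversary keeps a single pair $Q$.

A *$Q$-tree* is a tree with numbers $(A_\ell,B_\ell)$ at its nodes and $(1,1)$ at its root. Each internal node $\ell$ has a test $h\in\mathcal H$, and its child $i$ has numbers $(A_\ell a_i,B_\ell b_i)$, computed from $Q$ and $h$. A child may be absent only if its numbers would be $(0,0)$. The *overlap* of the tree is $\mu=\sum_{\text{leaves}}\min(A_\ell,B_\ell)$.

If the root carries $(m,m,Q)$, we can apply Lemma 5.1 and name $(mA_\ell,mB_\ell,Q)$ at every node. The learner then returns a $Q$-tree, and its error is at least $m\mu$.

**Lemma 6.1** *A $Q$-tree with at most $s$ leaves and overlap $\mu$ satisfies*
$$1-\kappa(Q)(s-1)\le s^{1-\theta}\big(\mu(2-\mu)\big)^{\theta/2}.$$

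**Proof:** Follow the sum of $(A_\ell B_\ell)^{\theta/2}$ over the leaves as the tree is grown. It starts at one. Splitting a node with $A_\ell B_\ell=0$ does not change it. Any other split has at least $k(Q,h)$ children and lowers the sum by
$$(A_\ell B_\ell)^{\theta/2}\,(1-Z(Q,h))\le\kappa(Q)\,(k(Q,h)-1).$$
So the final sum is at least $1-\kappa(Q)(s-1)$.

By concavity it is at most $s^{1-\theta}\big(\sum\sqrt{A_\ell B_\ell}\big)^\theta$. Over the leaves, $\min(A_\ell,B_\ell)$ sums to $\mu$ and $\max(A_\ell,B_\ell)$ sums to $2-\mu$. Cauchy–Schwarz now gives $\sum\sqrt{A_\ell B_\ell}\le\sqrt{\mu(2-\mu)}$. $\square$

**Lemma 6.2** *Under the assumption of Theorem 4.2, for every pair $Q$ and every $\delta>0$ there is a $Q$-tree with at most $s$ leaves and overlap at most $2\epsilon+\delta$.*

**Proof:** For a top-down learner, use the observation above with marginal $(Q^++Q^-)/2$ and $m=1/2$.

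For a probing learner, first form a *null sample*. Its label is uniform. For each $h\in\mathcal H$ it has $N$ tests, each of which evaluates $h$ on its own independent draw from $Q^+$ or $Q^-$, according to the label. After empty branches and repeated tests are removed, any tree on this sample is a $Q$-tree whose error is half its overlap.

Turn the null sample into an instance as follows. Let $x$ be one further such draw. For each $h$, choose one of its $N$ tests uniformly at random and replace it by $h\circ x$.

Fix the learner's random bits, and let $J$ be the set of tests it uses in its conjunctions and output on the null sample. With probability at least $1-|J|/N=1-o(1)$, no member of $J$ is replaced. Given the label, every replaced test is then independent of the tests in $J$ and has its original distribution. By induction the learner receives the same tables as on the null sample, and returns the same tree with the same error.

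Its expected error on the null sample is therefore at most $\epsilon+o(1)$. Take $N$ large and fix the best random bits. $\square$

**Proof of Theorem 4.2:** Combine the two lemmas, use $\mu(2-\mu)\le2\mu$, and let $\delta\to0$. For every pair $Q$ we get
$$1-\kappa(Q)(s-1)\le\big(2s^{\gamma_\theta}\sqrt\epsilon\big)^\theta=\big(2^{-1-\gamma_\theta}\big)^\theta=\tfrac12 .$$
So Theorem 3.1 applies with $\kappa=1/(2(s-1))$. Since $\kappa(2s)^{t+1}-1\ge(2s)^t$, the error is at most $\frac12(2s)^{-t\gamma_\theta}=\frac12(4\sqrt\epsilon)^t$. $\square$

**Proof of Theorem 4.3:** The total potential starts at no more than one and falls by at least $\kappa\tau$ per added leaf. This gives the size bound. As in (1), the leaves of potential at most $\tau$ contribute error at most $\tau^{\gamma_\theta}=\eta/2$.

Call the other leaves *stuck*. Each has $\kappa(P_\ell)\le\kappa$. Let $m_\ell=\min(u_\ell,v_\ell)$, and let $m\le1/2$ be the sum of $m_\ell$ over the stuck leaves. We must show $m\le\epsilon+\eta/2$, and may assume $m>0$. Define
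$$Q=\sum_{\ell\text{ stuck}}\frac{m_\ell}{m}\,P_\ell .$$
The function $(ab)^{\theta/2}$ is concave, so $Z(P,h)$ is concave in $P$. Also $k(P_\ell,h)\le k(Q,h)$ for every stuck leaf. It follows that $\kappa(Q)\le\kappa$.

Furthermore $D\ge mQ^++mQ^-$, so the root of any instance with marginal $D$ carries $(m,m,Q)$. The assumed learner therefore yields a $Q$-tree with at most $s$ leaves and $m\mu\le\epsilon$. By Lemma 6.1 and $\gamma_\theta\le1$,
$$\sqrt{\mu(2-\mu)}\ \ge\ s^{-\gamma_\theta}(1-\kappa s)^{1+\gamma_\theta}\ \ge\ (1-\eta^2/8)^3 .$$
Thus $(1-\mu)^2=1-\mu(2-\mu)\le\eta^2$. Hence $m=m\mu+m(1-\mu)\le\epsilon+\eta/2$. $\square$

## 7 Proof of Theorem 4.4

For any pair, some positive point has probability at least $1/n$. Its indicator has $Z\le(1-1/n)^\alpha\le1-\alpha/n$. Take $\alpha=\beta$ and $\gamma_\theta=\ln(1/\epsilon)$. Theorem 3.1 applies with $\kappa=1/(2n(1+\gamma_\theta))$. The stated budget has $\kappa s-1\ge3>e$, so the error is at most $\epsilon/2$.

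In both lower bounds $x$ is uniform, and we add tests that are independent of each other and of $x$ given the label. Consider a node reached through added tests only, with positive fraction $q$. The point indicators have small gain there. The child on which such an indicator is zero consists of a $1-1/n$ fraction of each class together with a pure remainder. By concavity the gain is at most $I(q)/n$.

**(a)** The three indices are $4q(1-q)$, the binary entropy, and $2\sqrt{q(1-q)}$. All satisfy $I\le1$ and $I''\le-4$. Let $t^2=5/n\le1/4$. Add $d=\lfloor n/107\rfloor$ binary tests, each equal to the label with probability $(1+t)/2$.

At a node as above, an unused added test changes $q$ by a mean-zero amount of variance
$$\frac{q^2(1-q)^2t^2}{w(1-w)},\qquad w=\tfrac12+t\,(q-\tfrac12).$$
For $q\in[\frac14,\frac34]$ this lies between $t^2/8$ and $t^2/3$. The gain is then at least $t^2/4>1/n$, so an added test is chosen.

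Follow a random example down the tree until it reaches a leaf, reaches depth $d$, or has $q\notin[\frac14,\frac34]$. Until then it meets only added tests, and $q$ is a martingale started at $1/2$. By Chebyshev's inequality the third event has probability at most $16dt^2/3\le1/4$. A node of depth $d$ reached in this way has weight at most $(3/4)^d$. So the second event has probability at most $|T|(3/4)^d$.

If $|T|\le\frac14(4/3)^d$, at least half of the weight therefore lies in leaves with $q\in[\frac14,\frac34]$. The error is then at least $1/8$.

**(b)** Add $s$ tests with four outcomes. With probability $t$ such a test reveals the label. Otherwise it reports a fair coin, using its other two outcomes. Call a node *blank* if it is reached through coin outcomes only.

At a blank node $q=1/2$, and an unused added test has gain $tI(1/2)$. For the rule $\Delta/c(k)$ take $t=2c(4)/(c(2)n)$, so that this test beats every indicator. For the gain ratio, an indicator has outcome entropy at least $\log_2(2n)/(2n)$ and hence ratio at most $2/\log_2(2n)$. An added test has ratio at least $t/2$, so here we take $t=5/\log_2(2n)$. In both cases $t\le1/2$ for large $n$.

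In a tree with at most $s$ leaves the added tests are never exhausted at an internal node. The blank nodes thus form a full binary tree, whose leaf depths $d_\ell$ satisfy $\sum2^{-d_\ell}=1$. Put $r=\log_2\frac1{1-t}\le2t$. By convexity,
$$\mathrm{err}(T)\ \ge\ \frac12\sum_{\text{blank leaves}}\Big(\frac{1-t}2\Big)^{d_\ell}=\frac12\sum_{\text{blank leaves}}\big(2^{-d_\ell}\big)^{1+r}\ \ge\ \frac12\,s^{-r}\ \ge\ \frac12\,s^{-2t}.\qquad\square$$
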